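# Optimal Decay Rates of Sinusoidal Extremum Seeking with Linear Once-per-Period Updates in the Presence of Unknown Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to absolute constants, the fastest decay that a class of discrete-time extremum seeking (ES) algorithms can guarantee under an unknown time-varying measurement delay with a known bound $D_M\ge1$. The map is static and quadratic with $n\ge2$ inputs, and its Hessian lies in a known range with condition number $\kappa\ge8$. The algorithms use sinusoidal dithers of a common amplitude, demodulate over one dither period, and then update the estimate through a scalar linear compensator. The period and the frequencies are free. For time-invariant compensators of order $m$, where $2\le m\le\ln\kappa$, the shortest guaranteed time constant is of the order of
$$nD_M\,m\,\kappa^{\frac12+\frac1{4(m-1)}}.$$
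It is of the order of $nD_M\kappa$ for the integrator and for the heavy-ball law. It is of the order of $nD_M\sqrt\kappa\ln\kappa$ when the order is unrestricted, even with prescheduled time-varying gains. Thus, as $\kappa\to\infty$, no algorithm of the class attains the order $nD_M\sqrt\kappa$, which the heavy-ball law attains when the unknown delay is constant. The order-optimal designs are explicit, unbiased and globally convergent. On the example of Jbara, Fridman and Yang, the certified time constant is shortened by ten orders of magnitude.

## I. Introduction

Extremum seeking (ES) locates the optimum of an unknown map by perturbing its input and correlating the response with the perturbation. Its stability was established by averaging in [1] and, in discrete time, in [2]. Exponentially decaying dithers remove the steady-state error [3], and momentum has been added to speed up the search [4], [5].

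Known constant delays can be compensated by predictors [6]. A known constant delay with a small time-varying uncertainty is treated in [7] by gated square waves. Jbara, Fridman and Yang [8] proved that sinusoidal ES tolerates *unknown large time-varying* delays if the dithers are slow enough. Their result is semi-global, and its conditions can only certify time constants of order at least $n^2D_M\kappa^3$ (see Remark 3). Here $n$ is the number of inputs, $D_M$ is the delay bound and $\kappa$ is the condition number of the Hessian range. This leaves open how slow the dithers have to be, and how fast the resulting loop can converge.

Under slow dithers, the delay acts as a relative error in the gradient estimate. Gradient methods with such errors were analyzed in the frequency domain in [9]. Acceleration is retained for errors of the order of $\kappa^{-1/4}$ [10]. A potential-theoretic lower bound [11] excludes the $\sqrt\kappa$ rate once the error is large compared with $1/\ln\kappa$. That bound does not apply to ES directly, because a delay cannot produce an arbitrary error: it only replaces one sample by an earlier one.

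In this paper, we keep the map, the measurements and the sinusoidal signals of [8], with a common amplitude. We update the estimate once per period through a scalar linear compensator. For $n\ge2$ and $\kappa\ge8$, we find the best decay rate of this class up to absolute constants, simultaneously in $n$, $D_M$, $\kappa$ and the compensator order $m$. For $m=1,2,3,4,\dots$ the exponents of $\kappa$ in the time constant are
$$1,\quad \tfrac34,\quad \tfrac58,\quad \tfrac7{12},\quad\dots$$
For $m\ge2$ we also find the order of the optimal dither period.

Two ingredients are, to our knowledge, new. The first is a periodic integer delay that rotates the loop gain, whatever frequencies are chosen (Lemma 2). The second is a gain–phase inequality with sharp dependence on the degree of a rational function (Lemma 3). The other tools are borrowed:

- The reduction of convergence rates to Tannenbaum's gain-margin problem follows [12], [13].
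- The small-gain argument is of the kind used in [9].
- The gain–phase relation is Bode's [14], and geometric pole–zero ladders are standard [15].
- For unrestricted order, we combine Lemma 2 with potential theory, the tool applied to relative errors in [11].

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, $|x|_H^2=x^\top Hx$, and $e_i$ is the $i$th coordinate vector. The imaginary unit is $\mathrm i$. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Unbiased ES with a linear compensator

As in [8], consider the map
$$Q(\theta)=Q^*+\tfrac12|\theta-\theta^*|_H^2,\qquad\theta\in\mathbb R^n,\tag{1}$$
with unknown $Q^*$, $\theta^*$ and $H=H^\top$. The measurements are
$$y(j)=Q\big(\theta(j-D(j))\big),\qquad D(j)\in\{0,\dots,D_M\},\quad j\ge D_M.\tag{2}$$
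The sequence $D(j)$ is unknown and otherwise arbitrary.

**Assumption 1.** We have $n\ge2$, $D_M\ge1$ and $H_mI\le H\le H_MI$. The numbers $D_M$ and $H_m,H_M>0$ are known, and $\kappa=H_M/H_m\ge8$.

Such Hessians and delays are called admissible.

### A. ES algorithm

Choose $a>0$, an integer period $T$ and integers $0<p_1<\dots<p_n<T/2$. The perturbation and demodulation vectors have the entries
$$S_i(j)=a\sin(\omega_ij),\qquad M_i(j)=\frac2a\sin(\omega_ij),\qquad\omega_i=\frac{2\pi p_i}T.\tag{3}$$
Divide time into frames of length $N=T+D_M$, and choose numbers $\alpha_l>0$. In frame $l\ge0$, apply
$$\theta(j)=\hat\theta_l+\alpha_lS(j),\qquad lN\le j<(l+1)N.\tag{4}$$
Demodulate the last $T$ samples of the frame,
$$g_l=\frac1{\alpha_lT}\sum_{j=lN+D_M}^{(l+1)N-1}M(j)y(j),\tag{5}$$
and update the estimate with real scalar gains:
$$\hat\theta_l=\hat\theta_0-\sum_{i=0}^{l-1}k_{l,i}\,g_i.\tag{6}$$

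A *design* is a choice of $a,T,p_i,\alpha_l,k_{l,i}$ made from $n,D_M,H_m,H_M$. It has *order* $m$ if $k_{l,i}=k_{l-i}$ and $K(z)=\sum_{i\ge1}k_iz^{-i}$ is rational of degree at most $m$. Every design, time-invariant or not, is said to have order $\infty$.

Let $\tilde\theta_l=\hat\theta_l-\theta^*$. A design *guarantees the exponent* $\gamma>0$ if, for some $\sigma$,
$$|\tilde\theta_l|\le\sigma e^{-\gamma Nl},\qquad l\ge0,\tag{7}$$
for all $|\tilde\theta_0|\le1$ and all admissible Hessians and delays. Thus $1/\gamma$ is a time constant measured in samples.

**Remark 1.** The integrator $K=k/(z-1)$ has order 1. It is the once-per-period counterpart of the estimator of [8]. The heavy-ball and Nesterov laws with constant parameters have order 2. No high-pass filter is needed, since (5) cancels $Q^*$ exactly.

### B. System transformation and main results

Put $v(j)=\sqrt2\,[\sin(\omega_1j),\dots,\sin(\omega_nj)]^\top$. Let $\langle\cdot\rangle$ denote the mean over the $T$ values of $j$ in (5). The following three lemmas are proved in the Appendix. The first gives an exact linear model of the loop.

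**Lemma 1.** Under Assumption 1,
$$g_l=R_lH\tilde\theta_l+\alpha_lb_l,\tag{8}$$
where $R_l=\langle v(j)v(j-D(j))^\top\rangle$ and $b_l=\frac12\langle M(j)|S(j-D(j))|_H^2\rangle$. Moreover,
$$\|R_l-I\|\le\omega_nD_M,\qquad|b_l|\le naH_M.\tag{9}$$

For a $T$-periodic delay, $R_l=R$ and $b_l=b$ do not depend on $l$. The next lemma shows that such a delay can move the eigenvalues of $RH$ off the real axis.

**Lemma 2.** There is an absolute constant $C_0\ge2$ such that, under Assumption 1, the following holds for all signals (3). Let $\mu=nD_M/T$.

(a) If $\mu\ge1$, some admissible $T$-periodic delay makes $R$ singular.

(b) If $\mu<1$, there is an admissible $T$-periodic delay such that every point of
$$\Sigma=\{w\in\mathbb C:\ C_0H_m\le|w|\le H_M/C_0,\ \ |\arg w|\le\mu/60\}\tag{10}$$
is an eigenvalue of $RH$ for some admissible $H$.

The third lemma limits the phase margin that a function of given degree can keep over a wide band.

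**Lemma 3.** Let $m\ge2$ and $\psi,\lambda\in(0,1)$. Let $\Phi$ be a real rational function of degree at most $m$ that maps $\operatorname{Re}s>0$ into $\{\xi\in\mathbb C\setminus\{0\}:|\arg\xi|\le\pi-\psi\}$. Suppose that $\kappa_1=\Phi(1)/\Phi(\lambda)\ge e$. Then $\Lambda=1/(\lambda\sqrt{\kappa_1})\ge1$, and
$$\psi\,\min\{m-1,\ln\kappa_1\}\,\kappa_1^{\frac1{4(m-1)}}\le C\sqrt\Lambda\,\ln\Lambda.\tag{11}$$

Define
$$\Gamma_m=\begin{cases}\kappa,&m=1,\\ m\,\kappa^{\frac12+\frac1{4(m-1)}},&2\le m\le\ln\kappa,\\ \sqrt\kappa\,\ln\kappa,&\ln\kappa<m\le\infty.\end{cases}\tag{12}$$
We first give the designs and then the matching lower bound on the time constant.

**Theorem 1.** Let Assumption 1 hold, let $1\le m\le\ln\kappa$, and take $p_i=i$ and any $a>0$. For $m=1$, choose
$$T=13nD_M,\qquad K(z)=\frac1{H_M(z-1)},\qquad\rho=1-\frac1{2\kappa}.$$
For $m\ge2$, put $r=m-1$, $\lambda=1/(7\sqrt\kappa)$, $\rho=(1-\lambda)/(1+\lambda)$, $\nu_i=\lambda^{1-i/r}$ and
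$$\Phi(s)=c_0\,\frac{s(s+\lambda)}{s+1}\prod_{i=1}^{r-1}\frac{s+(1+1/r)\nu_i}{s+\nu_i},\tag{13}$$
where $c_0$ is fixed by $\Phi(1)=1$. Choose
$$T=\left\lceil60\,m\,nD_M(49\kappa)^{\frac1{4r}}\right\rceil,\qquad K(z)=\frac{1-\Phi(s)}{2H_M\,(\Phi(s)-\Phi(\lambda))},\qquad s=\frac{z-\rho}{z+\rho}.\tag{14}$$
In both cases let $\alpha_l=\rho^l/(l+1)$. Then the design has order $m$, and there is $\sigma$ such that
$$|\tilde\theta_l|\le\sigma(1+|\tilde\theta_0|)\rho^l,\qquad l\ge0,\tag{15}$$
for all $\tilde\theta_0\in\mathbb R^n$, all $Q^*$ and all admissible Hessians and delays. The estimate and the input $\theta(j)$ converge to $\theta^*$ with the exponent
$$\gamma=\frac{\ln(1/\rho)}N\ge\frac1{600\,nD_M\Gamma_m}.$$

**Proof:** See Appendix. $\square$

**Theorem 2.** Let Assumption 1 hold and $1\le m\le\infty$. If a design (3)–(6) of order $m$ guarantees the exponent $\gamma$, then $T>nD_M$ and
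$$\gamma\le\frac C{nD_M\Gamma_m}.$$
For $m\ge2$, with $T_m=nD_M\Gamma_m/\sqrt\kappa$, the stronger bound
$$\gamma\le\frac C{nD_M\Gamma_m}\min\left\{\frac{T_m}T,\ \sqrt{\frac T{T_m}}\right\}\tag{16}$$
holds. These conclusions remain true if (7) is required only for $T$-periodic delays.

**Proof:** See Appendix. $\square$

**Remark 2.** The formula (12) can be read as follows. Acceleration needs a loop with nearly the slope of a double integrator over a band of frequency ratio $\sqrt\kappa$. The delay demands a phase margin of about $nD_M/T$ throughout this band. With $m$ corner frequencies, two of them at the ends, some gap has ratio at least $\kappa^{1/(2(m-1))}$. In the middle of that gap the phase lead has dropped by the square root of this ratio. The factor $m$ appears because the corners share a bounded total lead.

**Remark 3.** In the notation of [8], formulas (32) and (34) of that paper give, for positive amplitudes,
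$$\Delta_Y\ge0.19\,nD_Mk^2H_M^2\sigma,\qquad\Delta_Y\ge\bar\Delta_{out}\ge4\pi nkH_M\sigma.$$
Its condition (33c) implies $\sqrt{\varepsilon^*}\Delta_Y<kH_m\sigma$. Squaring this and using the product of the two lower bounds, we see that the decay factor $1-\varepsilon\lambda$ certified by [8, Theorem 1] always satisfies
$$\varepsilon\lambda<\varepsilon^*kH_m<\frac1{2n^2D_M\kappa^3}.$$
Theorem 1 replaces $n^2\kappa^3$ by $n\sqrt\kappa\ln\kappa$, up to a constant. It also needs no bounds on $\tilde\theta_0$ or $Q^*$.

**Remark 4.** Theorem 2 concerns the class (3)–(6). It does not cover $n=1$, unequal amplitudes, matrix or data-dependent gains, or updates inside a period, such as those of [8]. Some restriction is necessary. If each probe $\hat\theta_l\pm\alpha_le_i$ is held for $D_M+1$ samples, as in sampled-data ES [16], the exact gradient is known after $2n(D_M+1)$ samples. The heavy-ball law then has a time constant of the order of $nD_M\sqrt\kappa$, and interpolation of such probes identifies (1) in finite time. Theorem 2 therefore measures the cost of sinusoidal probing with linear once-per-period processing. We have not optimized the constants, and the value of $C$ given by the proof is large.

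For $m_0=\lfloor\ln\kappa\rfloor\ge2$ we have $\ln\kappa\le3(m_0-1)$, so $\Gamma_{m_0}\le e^{3/4}\sqrt\kappa\ln\kappa$. Using the design of order $m_0$ whenever $m>\ln\kappa$, we obtain the following.

**Corollary 1.** Under Assumption 1, for $1\le m\le\infty$, the supremum $\gamma_m$ of the exponents guaranteed by designs (3)–(6) of order $m$ satisfies
$$\frac c{nD_M\Gamma_m}\le\gamma_m\le\frac C{nD_M\Gamma_m}.$$
For $m\ge2$, a design that attains a fixed fraction of $\gamma_m$ has its period within a constant factor of $T_m$. This factor depends only on the fraction.

## III. Heavy-ball ES with unknown delays

In this section, we specialize (6) to the heavy-ball law [17],
$$\hat\theta_{l+1}=\hat\theta_l-kg_l+\beta(\hat\theta_l-\hat\theta_{l-1}),\qquad\hat\theta_{-1}=\hat\theta_0,\tag{17}$$
for which $K(z)=kz/((z-1)(z-\beta))$. Its acceleration survives an unknown constant delay and is lost entirely when the delay varies.

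**Theorem 3.** Let Assumption 1 hold.

(a) Take $p_i=i$, $T=6nD_M$ and
$$\rho_0=\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1},\qquad\beta=\rho_0^2,\qquad k=\frac{(1+\rho_0)^2}{H_M},\qquad\alpha_l=\rho_0^l.$$
Then (7) holds for all admissible *constant* delays with $\gamma=1/((6n+1)D_M\sqrt\kappa)$.

(b) If a design (3)–(5), (17) with any real $k,\beta$ guarantees the exponent $\gamma$ for all admissible delays, then $\gamma\le C/(nD_M\kappa)$.

**Proof:** See Appendix. $\square$

**Remark 5.** The order in (b) is attained with $\beta=0$, by Theorem 1. Theorems 2 and 3(b) hold already for $D_M=1$, that is, for one sample of timing jitter.

## IV. Example

Consider the 3D map of [8], for which $H_m=9.5$, $H_M=111$ and $\kappa\approx11.68$. The first-order design of Theorem 1 is
$$T=39D_M,\qquad N=40D_M,\qquad\hat\theta_{l+1}=\hat\theta_l-g_l/111.$$
Table I compares its guaranteed exponent with the per-sample decay reported in [8, Table I] for the tuning used there. Our values are computed from Theorem 1, not simulated.

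**Table I.** Decay exponent per sample.

| $D_M$ | [8], certified | [8], simulated | Theorem 1, $m=1$ |
|---|---|---|---|
| 5 | $1.6\cdot10^{-14}$ | $1.5\cdot10^{-7}$ | $2.1\cdot10^{-4}$ |
| 50 | $1.5\cdot10^{-16}$ | $1.5\cdot10^{-8}$ | $2.1\cdot10^{-5}$ |

With our constants, higher orders pay off only for wide Hessian ranges. For $n=3$ and $\kappa=10^8$, the values of $1/(\gamma D_M)$ given by Theorem 1 for $m=1,2,3,7$ are about $8\cdot10^9$, $3.3\cdot10^9$, $3.1\cdot10^8$ and $1.1\cdot10^8$.

## V. Conclusion

For quadratic maps with at least two inputs, we found the order of the best decay rate of equal-amplitude sinusoidal ES with scalar linear once-per-period updates under unknown time-varying delays. Relative to the $\sqrt\kappa$ time constant available under constant delays, every fixed compensator order loses a power of $\kappa$. Unrestricted order loses a factor of the order of $\ln\kappa$.

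It remains open whether the same limits hold for scalar maps, and for algorithms that update at every sample or adapt their gains to the data.

## VI. Appendix

### Proof of Lemma 1

The frequencies are distinct multiples of $2\pi/T$ in $(0,\pi)$. Hence $\langle v\rangle=0$ and $\langle vv^\top\rangle=I$, and Bessel's inequality gives
$$|\langle vf\rangle|^2\le\langle f^2\rangle\tag{18}$$
for every real sequence $f$. For $j$ in (5), the time $j-D(j)$ belongs to frame $l$. Therefore
$$y(j)=Q(\hat\theta_l)+\alpha_lS(j-D(j))^\top H\tilde\theta_l+\tfrac12\alpha_l^2|S(j-D(j))|_H^2,$$
which yields (8). The bound on $b_l$ follows from (18) and $|S|_H^2\le na^2H_M$.

For a unit vector $u$, put $\phi(j)=u^\top v(j)$ and $\Delta\phi(j)=\phi(j)-\phi(j-1)$. Then
$$\langle(\Delta\phi)^2\rangle=\sum_i4u_i^2\sin^2(\omega_i/2)\le\omega_n^2,\qquad|\phi(j-D(j))-\phi(j)|\le\sum_{i=0}^{D_M-1}|\Delta\phi(j-i)|.$$
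Since $(R_l-I)u=\langle v(j)[\phi(j-D(j))-\phi(j)]\rangle$, inequality (18) and Minkowski's inequality give $|(R_l-I)u|\le\omega_nD_M$. $\square$

### Proof of Lemma 2

(a) Take $D(j)=j\bmod(D_M+1)$ for $0\le j<T$, extended periodically. On this range, $j-D(j)$ takes $\lceil T/(D_M+1)\rceil\le n$ values. One of them is $0$, and $v(0)=0$. Thus $\operatorname{rank}R\le n-1$.

(b) *Step 1: choice of a lag.* Put $\omega_\pm=(\omega_n\pm\omega_1)/2$ and $\chi=\min\{\omega_+,\pi-\omega_+\}$. Since $n\le p_1+p_n\le T-n$, we have $\pi n/T\le\chi\le\pi/2$. Let $d=\min\{D_M,\lfloor\pi/(2\chi)\rfloor\}\ge1$. Then
$$|\sin(\omega_+d)|=\sin(\chi d)\ge2\chi d/\pi\ge\min\{2\mu,1/2\}\ge\mu/2.$$
Define
$$\begin{aligned}f(j)&=v_n(j)v_1(j-d)-v_1(j)v_n(j-d)\\&=2\sin(\omega_-d)\sin(\omega_+(2j-d))-2\sin(\omega_+d)\sin(\omega_-(2j-d)).\end{aligned}$$
The numbers $2\omega_\pm$, $4\omega_-$, $2\omega_1$ and $2\omega_n$ are multiples of $2\pi/T$ in $(0,2\pi)$. Consequently,
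$$\langle f\rangle=0,\qquad\langle f(j)\sin(\omega_-(2j-d))\rangle=-\sin(\omega_+d).$$
It follows that $\langle\max\{f,0\}\rangle=\frac12\langle|f|\rangle\ge\mu/4$.

*Step 2: choice of the delayed samples.* Work modulo $T$, and put $O_j=\{\pm j,\pm(j-d)\}$. For $j'\ne j$, the sets $O_j$ and $O_{j'}$ can meet only if
$$j'\in\{-j,\ j-d,\ d-j,\ j+d,\ 2d-j\}.$$
Greedy colouring therefore splits $\{j:f(j)>0\}$ into six classes, within each of which the sets $O_j$ are pairwise disjoint. One class $\mathcal J$ satisfies $\frac1T\sum_{j\in\mathcal J}f(j)\ge\mu/24$. Set $D(j)=d$ on $\mathcal J$ and $D(j)=0$ elsewhere.

Let $\phi=u^\top v$ with $|u|=1$. This sequence is odd, so it vanishes wherever $j\equiv-j$. For $j\in\mathcal J$ we have $j-d\not\equiv\pm j$, since otherwise $f(j)=0$. Hence the sum of $\phi^2$ over $O_j$ equals $2\phi(j)^2+2\phi(j-d)^2$. Disjointness gives
$$\frac1T\sum_{j\in\mathcal J}\left[\phi(j)^2+\phi(j-d)^2\right]\le\frac12.\tag{19}$$
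Now $u^\top Ru=1+\frac1T\sum_{j\in\mathcal J}\phi(j)[\phi(j-d)-\phi(j)]$, and $|Ru|^2\le\langle\phi(j-D(j))^2\rangle$ by (18). Using (19) and $x(y-x)\ge-\frac32(x^2+y^2)$, we obtain
$$u^\top Ru\ge\tfrac14,\qquad\|R\|\le\sqrt{3/2},\qquad R_{n1}-R_{1n}=\frac1T\sum_{j\in\mathcal J}f(j)\ge\frac\mu{24}.\tag{20}$$

*Step 3: choice of the Hessian.* Let $U=[e_1\ e_n]$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Write $B=U^\top RU=B_0+\beta_0J$ with $B_0$ symmetric. By (20), $\frac14I\le B_0\le\sqrt{3/2}\,I$ and
$$\beta_1:=\beta_0/\sqrt{\det B_0}\in[\mu/59,\,5].$$
For $0\le x\le\operatorname{arsinh}\beta_1$, put $P_x=B_0^{-1/2}\operatorname{diag}(e^x,e^{-x})B_0^{-1/2}$. The matrix $P_xB$ is similar to $\operatorname{diag}(e^x,e^{-x})(I+\beta_1J)$. Its trace is $2\cosh x$ and its determinant is $1+\beta_1^2$. Its eigenvalues are therefore $\sqrt{1+\beta_1^2}\,e^{\pm\mathrm i\varphi}$, where $\varphi$ decreases continuously from $\arctan\beta_1\ge\mu/60$ to $0$ as $x$ increases.

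Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $RU$, and put
$$H_x=UP_xU^\top+\Pi.$$
Then $H_xRU=UP_xB$. The two eigenvalues above are thus eigenvalues of $H_xR$, and hence of $RH_x$.

It remains to bound $H_x$. Every $\xi\in\mathbb R^n$ can be written as $\xi=RU\zeta+\Pi\xi$. Then $|\zeta|\le4|B\zeta|\le4(|U^\top\xi|+|\Pi\xi|)$, so $|\xi|\le6(|U^\top\xi|+|\Pi\xi|)$. Since $cI\le P_x\le CI$, there is an absolute $C_0\ge2$ with
$$C_0^{-1}I\le H_x/\sqrt{1+\beta_1^2}\le C_0I.$$
Given $w\in\Sigma$, choose $x$ with $\varphi=|\arg w|$ and take $H=|w|H_x/\sqrt{1+\beta_1^2}$. This Hessian is admissible, and $w$ is an eigenvalue of $RH$. $\square$

### Proof of Lemma 3

The function $\Phi$ is positive on $(0,\infty)$. Put $\ell(t)=\ln\Phi(e^t)$, $r=m-1$ and
$$L=\ln(1/\lambda)=\tfrac12\ln\kappa_1+\ln\Lambda.$$

*Step 1: the total phase lead.* The function $\operatorname{Im}(2\zeta-\log\Phi(e^\zeta))$ is bounded and harmonic in the strip $0<\operatorname{Im}\zeta<\pi/2$, and it vanishes on the real line. Except at finitely many points, its boundary values on the upper edge are
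$$\vartheta(t)=\pi-\arg\Phi(\mathrm ie^t)\ge\psi.$$
The Poisson kernel of that edge at $\zeta=x+\mathrm iy$ is $\sin2y/[\pi(\cosh2(t-x)+\cos2y)]$. Differentiating at $y=0$ and using the Cauchy–Riemann equations gives the gain–phase relation
$$2-\ell'(x)=\frac1\pi\int_{\mathbb R}\frac{\vartheta(t)\,dt}{\cosh^2(t-x)}.\tag{21}$$
Thus $\ell'\le2$, which implies $\Lambda\ge1$ and $L\ge\frac12\ln\kappa_1\ge\frac12$.

Integrate (21) over $x\in[-L,0]$. The left side gives $2\ln\Lambda$. For $t\in[-L,0]$, the integral of $\cosh^{-2}(t-x)$ is at least $\tanh L\ge\tanh\frac12$. Hence
$$\int_{-L}^0\vartheta(t)\,dt\le14\ln\Lambda.\tag{22}$$

*Step 2: frequencies where the slope is two.* Write $\Phi=A/B$ with real polynomials of degree at most $m$, and define
$$Y(\nu)=\operatorname{Im}[A(\mathrm i\nu)B(-\mathrm i\nu)],\qquad\nu\in\mathbb R.$$
This is an odd real polynomial of degree at most $2m-1$. It is not identically zero, since otherwise $\arg\Phi$ would vanish on the imaginary axis and $\Phi$ would be constant. We have
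$$\sin\vartheta(t)=\frac{Y(e^t)}{|A(\mathrm ie^t)|\,|B(\mathrm ie^t)|}.$$

All roots below are counted with multiplicity. For $X\in\{A,B,Y\}$ with leading coefficient $x_0$, let $n_X(t)$ be the number of roots of modulus less than $e^t$, and put
$$X^\#(t)=|x_0|\prod_{X(\zeta)=0}\max\{e^t,|\zeta|\},\qquad u(t)=\frac{Y^\#(t)}{A^\#(t)B^\#(t)}.$$
The function $\ln u$ is continuous and piecewise affine, with slope $n_Y-n_A-n_B$.

Let $E(t)=\sum_\zeta e^{-|t-\ln|\zeta||}$, summed over the nonzero roots of all three polynomials. There are at most $4m$ such roots, so $\int_{\mathbb R}E\le8m$. Call $t$ *regular* if $E(t)\le\frac14$.

Let $t$ be regular and $|s|=e^t$. Write each factor $s-\zeta$ as $s(1-\zeta/s)$ if $|\zeta|<e^t$, and as $-\zeta(1-s/\zeta)$ otherwise. For $|\epsilon|\le\frac14$, both $|\log(1-\epsilon)|$ and $|\epsilon/(1-\epsilon)|$ are at most $\frac43|\epsilon|$. Therefore
$$\left|\frac{s\Phi'(s)}{\Phi(s)}-(n_A-n_B)\right|\le\frac43E(t)\le\frac13,\qquad\left|\ln\frac{|\sin\vartheta(t)|}{u(t)}\right|\le\frac13.\tag{23}$$
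Since $\ell'\le2$, we have $n_A-n_B\le2$ at regular points.

Let $\mathcal G$ be the set of regular $t\in[-L,0]$ with $n_A-n_B=2$, and let $|\mathcal G|$ be its measure. For $t\in\mathcal G$, integrating the first bound of (23) along the arc from $e^t$ to $\mathrm ie^t$ gives $\vartheta(t)\le\pi/6$. The second bound then gives
$$\psi/2\le u(t)\le2\vartheta(t),\qquad t\in\mathcal G.\tag{24}$$

On $[-L,0]$ we have $\ell'\le1+\mathbf 1_{\mathcal G}+4E$. This follows from $\ell'\le2$ on $\mathcal G$ and at irregular points, and from (23) at all other points. Integration gives $\ln\kappa_1\le L+|\mathcal G|+32m$, that is,
$$|\mathcal G|\ge\tfrac12\ln\kappa_1-\ln\Lambda-32m.\tag{25}$$

*Step 3: counting affine pieces.* Since $Y$ is odd, $n_Y\in\{1,3,\dots,2m-1\}$. On $\mathcal G$ we have $n_B=n_A-2\le m-2$. So the nondecreasing integer function $n_B+(n_Y-1)/2$ takes at most $2m-2=2r$ values on $\mathcal G$.

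Between two points of $\mathcal G$ with the same value, $n_B$ and $n_Y$ are constant by monotonicity. So is $n_A$, because it equals $n_B+2$ at both points. There $\ln u$ is affine with slope $n_Y-2n_B-2$. This slope is an *odd* integer, so its modulus is at least one. Together with the lower bound in (24), this gives
$$\left|\{t\in\mathcal G:\ u(t)\le\psi e^y/2\}\right|\le2ry\qquad\text{for all }y\ge0.$$

Take $y=|\mathcal G|/(2r)-1$. If $y\ge0$, then (24) shows that $\vartheta\ge\psi e^y/4$ on a subset of $\mathcal G$ of measure at least $2r$. If $y<0$, we use $\vartheta\ge\psi$ on all of $[-L,0]$. In both cases (22) yields
$$\tfrac12\psi\min\{r,\ln\kappa_1\}\,e^y\le14\ln\Lambda.$$
By (25) and $m\le2r$, we have $e^y\ge e^{-33}\kappa_1^{1/(4r)}\Lambda^{-1/2}$. This proves (11). $\square$

### Proof of Theorem 1

For $h\in[H_m,H_M]$, put $W_h=hK/(1+hK)$. We first find $\bar W$ such that
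$$|W_h(z)|\le\bar W\quad\text{for }|z|\ge\rho,\qquad\bar W\omega_nD_M<1.\tag{26}$$

For $m=1$, we have $|z-1+h/H_M|\ge h/H_M-1/(2\kappa)\ge h/(2H_M)$. So $\bar W=2$ works, because $4\pi/13<1$.

Let $m\ge2$. On the positive axis, the product in (13) lies between $1$ and $e$. Hence $c_0\le2$ and
$$0<\Phi(\lambda)\le4e\lambda^2<1/(4\kappa).$$
The map $z\mapsto s$ sends $|z|>\rho$ onto $\operatorname{Re}s>0$, with $1\mapsto\lambda$ and $\infty\mapsto1$. Thus $K$ is real and strictly proper, has degree at most $m$, and has a pole at $1$.

Define $\arg\Phi$ on the right half-plane by adding the arguments of the factors of (13). For $\nu>0$, we have $\arg\Phi(\mathrm i\nu)=\pi-\vartheta$, where
$$\vartheta=\arctan\frac\lambda\nu+\arctan\nu+\sum_{i=1}^{r-1}\int_{\nu/((1+1/r)\nu_i)}^{\nu/\nu_i}\frac{dt}{1+t^2}.$$
The $i$th integral lies between $\frac1{2m}\min\{\nu/\nu_i,\nu_i/\nu\}$ and $\frac1{2r}$. Every $\nu\in[\lambda,1]$ is within a factor $\lambda^{-1/(2r)}$ of one of $\nu_0=\lambda,\nu_1,\dots,\nu_r=1$. The two arctangents cover the cases $\nu_0$ and $\nu_r$, and one of them exceeds $\pi/4$ when $\nu\notin[\lambda,1]$. Therefore
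$$\psi:=\frac{\lambda^{1/(2r)}}{2m}\le\vartheta\le\pi+\frac12.$$
By symmetry and the maximum principle for bounded harmonic functions, $|\arg\Phi|\le\pi-\psi$ on the right half-plane.

Now
$$W_h=\frac{h(1-\Phi)}{(2H_M-h)\Phi+(h-2H_M\Phi(\lambda))}.$$
Both real coefficients in the denominator are at least $h/2$. The angle between its two terms is at most $\pi-\psi$, so its modulus is at least $\frac h2(1+|\Phi|)\sin(\psi/2)$. Since $\psi\le\frac14$, we may take $\bar W=4.1/\psi$, and the bound extends to $|z|=\rho$ by continuity. By (14), $T\ge30nD_M/\psi$, so $\bar W\omega_nD_M\le8.2\pi/30<1$. This proves (26).

Put $u_l=H\tilde\theta_l$ and $\delta_l=(R_l-I)u_l+\alpha_lb_l$. By (6) and (8), their $z$-transforms, as formal series, satisfy
$$u=\frac z{z-1}(I-W_H)H\tilde\theta_0-W_H\delta,\qquad W_H=KH(I+KH)^{-1}.$$
In an orthonormal eigenbasis of $H$, the matrix $W_H$ is diagonal with entries $W_h$. Since $W_h(1)=1$, the first term has no pole in $|z|\ge\rho$.

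Use the truncated norm $\|u\|_{l_0}^2=\sum_{l\le l_0}\rho^{-2l}|u_l|^2$. Parseval's identity, causality and (9) give
$$\|u\|_{l_0}\le\frac{(1+\bar W)H_M}{1-\rho}|\tilde\theta_0|+\bar W\omega_nD_M\|u\|_{l_0}+2\bar WnaH_M.$$
By (26), this bounds $\|u\|_{l_0}$ uniformly in $l_0$, $H$ and the delay, which proves (15). The statement on $\theta(j)$ follows from (4) and $\alpha_l\le\rho^l$.

For $m=1$, we have $\gamma\ge1/(2\kappa(13n+1)D_M)$. For $m\ge2$, we have $\ln(1/\rho)\ge2\lambda$ and $N\le61\sqrt7\,m\,nD_M\kappa^{1/(4r)}$. Both cases give the stated bound on $\gamma$. $\square$

### Proof of Theorem 2

Put $\rho=e^{-\gamma N}$ and $\lambda=(1-\rho)/(1+\rho)=\tanh(\gamma N/2)$.

*Step 1: reduction to polynomials.* Define
$$q_0=1,\qquad q_l(w)=1-w\sum_{i<l}k_{l,i}\,q_i(w).$$
Then $\deg q_l\le l$ and $q_l(0)=1$. For a $T$-periodic delay, (6) and (8) show that $\tilde\theta_l-q_l(RH)\tilde\theta_0$ does not depend on $\tilde\theta_0$. Subtracting the solutions that start at $\pm\tilde\theta_0$, we get $\|q_l(RH)\|\le\sigma\rho^l$ from (7).

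In particular, $R$ cannot be singular. So $T>nD_M$, by Lemma 2(a). The zero delay and Lemma 2(b) now give
$$|q_l(w)|\le\sigma\rho^l,\qquad w\in\mathcal W:=[H_m,H_M]\cup\Sigma.\tag{27}$$

We use the Bernstein–Walsh inequality [18, Theorem 5.5.7]. Let $\mathcal E\subset\mathbb C$ be compact and convex with more than one point, and let $G_{\mathcal E}$ be the Green function of its complement with pole at infinity. Then every polynomial $q$ of degree at most $l$ satisfies $|q(w)|\le e^{lG_{\mathcal E}(w)}\max_{\mathcal E}|q|$ for $w\notin\mathcal E$.

Taking $w=0$ and letting $l\to\infty$, we get $\gamma N\le G_{\mathcal E}(0)$ for every such $\mathcal E\subset\mathcal W$. For $\mathcal E=[H_m,H_M]$, we have $G_{\mathcal E}(0)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Hence
$$\lambda\le\kappa^{-1/2},\qquad2\lambda\le\gamma N\le3\lambda.\tag{28}$$

For a design of finite order,
$$\sum_{l\ge0}q_l(w)z^{-l}=\frac z{(z-1)(1+wK(z))}.$$
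By (27), this function has no pole in $|z|>\rho$ when $w\in\mathcal W$. Therefore
$$K(1)=\infty,\qquad1+wK(z)\ne0\quad\text{for }|z|>\rho,\ w\in\mathcal W.\tag{29}$$

*Step 2: order one and bounded $\kappa$.* If $m=1$, then (29) forces $K=k/(z-1)$, so $q_l(w)=(1-kw)^l$. By (27) at $w=H_m$ and $w=H_M$, we have $\rho\ge(\kappa-1)/(\kappa+1)$. Thus $\gamma\le C/(nD_M\kappa)$.

From now on let $m\ge2$ and $\tau=T_m/T$. If $\kappa<C_0^4$, then $\tau\le C$, and (28) gives $\gamma\le3\tau/(nD_M\Gamma_m)$. This implies (16).

So assume $\kappa\ge C_0^4$, and put
$$\kappa_1=\frac\kappa{C_0^2}\ge\sqrt\kappa\ge4,\qquad\psi=\frac{nD_M}{60T},\qquad\Lambda=\frac1{\lambda\sqrt{\kappa_1}}\ge1.$$
After rescaling $w$ and the gains, we may assume that $\Sigma=\{1\le|w|\le\kappa_1,\ |\arg w|\le\psi\}$. By (28),
$$\gamma\le\frac{3C_0}{nD_M\Gamma_m}\cdot\frac\tau\Lambda.$$
It suffices to prove
$$\tau\le C\Lambda^{2/3},\tag{30}$$
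since then $\tau/\Lambda\le C\min\{\tau,\tau^{-1/2}\}$.

*Step 3: $m>\ln\kappa$, including time-varying gains.* Write $w=1+(\kappa_1-1)\zeta$. Let $\mathcal E\subset\Sigma$ be the circular sector $|\zeta|\le1$, $|\arg\zeta|\le\psi$. It contains the segment $0\le\zeta\le1$, so $G_{\mathcal E}\le\ln(3+2\sqrt2)<2$ on $|\zeta|=1$.

Put $p=\pi/(2\pi-2\psi)$, so that $\frac12+\frac\psi{2\pi}\le p\le1$. The map $\xi=(-\zeta)^p$ sends the rest of the unit disc onto the right half-disc. There the function $\frac4\pi\operatorname{Re}\arctan\xi$ is harmonic, equals $1$ on the arc and vanishes on the diameter. The maximum principle gives
$$2\lambda\le G_{\mathcal E}(w=0)\le\frac8\pi(\kappa_1-1)^{-p}\le6\,\kappa_1^{-\frac12-\frac\psi{2\pi}}.$$
Thus $\psi\ln\kappa_1\le2\pi\ln(3\Lambda)$. Since $\tau=60\psi\ln\kappa\le120\psi\ln\kappa_1$, inequality (30) follows.

*Step 4: $2\le m\le\ln\kappa$.* Define
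$$\Phi(s)=\frac{1+K(z)}{1+\kappa_1K(z)},\qquad s=\frac{z-\rho}{z+\rho}.$$
This real rational function has degree at most $m$, with $\Phi(\lambda)=1/\kappa_1$ and $\Phi(1)=1$. By (29) at $w=1$ and $w=\kappa_1$, it has no zeros or poles in $\operatorname{Re}s>0$.

Suppose that $\Phi(s)=-\xi$ with $\operatorname{Re}s>0$ and $|\arg\xi|\le\psi$. Then $1+wK(z)=0$ for $w=(1+\kappa_1\xi)/(1+\xi)$. Since $\operatorname{Re}\xi\ge0$, we have $1\le|w|\le\kappa_1$. The arguments of $1+\kappa_1\xi$ and $1+\xi$ both lie between $0$ and $\arg\xi$, so $|\arg w|\le\psi$. Thus $w\in\Sigma$, which contradicts (29).

Lemma 3 therefore applies. Since $\min\{m-1,\ln\kappa_1\}\ge m/2$, it gives
$$\tau=60\,\psi\,m\,\kappa^{\frac1{4(m-1)}}\le C\sqrt\Lambda\ln\Lambda\le C\Lambda^{2/3}.$$
This proves (30) and the theorem. $\square$

### Proof of Theorem 3

(a) For a constant delay $D$, we have $R=\operatorname{diag}(\cos\omega_iD)$, so $\frac12I\le R\le I$. The matrix $RH$ is similar, through $R^{1/2}$, to the symmetric matrix $R^{1/2}HR^{1/2}$, whose spectrum lies in $[H_m/2,H_M]$. For $w$ in this interval, $|1+\beta-kw|\le2\rho_0$. Hence both roots of
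$$z^2-(1+\beta-kw)z+\beta\tag{31}$$
have modulus $\rho_0$. By (8), (9) and variation of constants, $|\tilde\theta_l|\le\sigma'(l+1)^2\rho_0^l$ for $|\tilde\theta_0|\le1$, with $\sigma'$ independent of $H$ and $D$. The claim follows from $\ln(1/\rho_0)>\kappa^{-1/2}$.

(b) We use $\rho$ and $\psi$ from the previous proof, without rescaling $w$. If $\kappa<C_0^4$, the claim follows from (28) and $T>nD_M$. Otherwise, by (29), $k\ne0$ and the roots $z_1,z_2$ of (31) lie in $|z|\le\rho$ for all $w\in\mathcal W$. Their product is the real number $\beta$, so $|\beta|<1$.

If $\beta\ge0$, then $|\operatorname{Im}(z_1+z_2)|\le\big||z_1|-|z_2|\big|\le1-\beta$. If $\beta<0$, then $|\operatorname{Im}(z_1+z_2)|\le|z_1|+|z_2|\le1-\beta$. Taking $w=e^{\mathrm i\psi}H_M/C_0$, we obtain
$$|k|H_M\sin\psi\le C_0(1-\beta).$$

Next take $w=H_m$. Since $1-\beta=(1-z_1)+z_1(1-z_2)$, one of the numbers $|1-z_i|$ is at least $(1-\beta)/2$. Both are at least $1-\rho$. Evaluating (31) at $z=1$ gives
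$$|k|H_m=|1-z_1|\,|1-z_2|\ge(1-\rho)(1-\beta)/2.$$
The last two bounds imply $(1-\rho)\sin\psi\le2C_0/\kappa$. By (28), $\gamma T\le3(1-\rho)$. Since $\psi T=nD_M/60$, we conclude that $\gamma\le C/(nD_M\kappa)$. $\square$
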